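\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ATL}{\mathrm{ATL}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Rep}{\mathit{Rep}}
\newcommand{\atlD}[1]{\langle\!\langle#1\rangle\!\rangle}
\newcommand{\rf}[2]{\langle{#1}\sqsubseteq{#2}\rangle}
\newcommand{\up}{{\uparrow}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\eq}{\mathsf{eq}}
\newcommand{\su}{\mathsf{su}}
\newcommand{\ag}[1]{\mathsf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Refining Coalitions in $\ATL$:\\ Where Model-checking Becomes Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
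\maketitle

\begin{abstract}
Guelev extended $\ATL$ by an operator which hands the powers of one agent to fresh sub-agents. He proved model-checking decidable for chains of such operators followed by an $\ATL$ formula, and remarked that his algorithm extends to operators which refine whole coalitions. We study chains of the latter operators in which an operator may take over sub-agents introduced by earlier ones. Model-checking is undecidable for a fixed chain of five operators followed by a fixed next-time formula, and decidable for all chains of at most four. More generally, it is decidable for the chains with a given dependency order between their operators iff that order has no crown and no two elements with three minimal common upper bounds. The results hold whether or not the sub-agents' action sets are required to be finite.
\end{abstract}

\section*{Introduction}

In Guelev's extension \cite{Gue14} of Alternating-time Temporal Logic ($\ATL$, \cite{AHK02}), $\rf{i}{\Gamma}\varphi$ says that agent $i$ can be replaced by fresh agents $\Gamma$, who jointly have the powers of $i$, so that $\varphi$ holds. The main result of \cite{Gue14} is that model-checking is decidable for chains $\rf{i_1}{\Gamma_1}\ldots\rf{i_m}{\Gamma_m}\varphi$ with $\varphi$ in $\ATL$. Its concluding section adds, without details, that the algorithm extends to operators $\rf{\Delta}{\Gamma}$ which replace a coalition $\Delta$. We determine how far such an extension can go.

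Replacing coalitions allows powers which were split off different agents to be pooled and divided anew. For example, let a buyer and a seller each keep a head office and appoint three delegates. Let the delegates be paired, and let the powers of each pair pass to a joint committee of four:
\begin{equation}\label{five}
\begin{array}{l}
\rf{\mathit{buyer}}{B,B_0,B_1,B_2}\,\rf{\mathit{seller}}{S,S_0,S_1,S_2}\\
\qquad\rf{B_0,S_0}{\mathit{Com}_0}\,\rf{B_1,S_1}{\mathit{Com}_1}\,\rf{B_2,S_2}{\mathit{Com}_2}\,\varphi .
\end{array}
\end{equation}
We show that model-checking (\ref{five}) is undecidable for a fixed $\varphi$ which concerns a single transition. All five operators are existential, and no connective stands between them. With any number of parties and only two committees, model-checking is decidable for all $\ATL$ formulas $\varphi$.

The difference lies in the \emph{dependency order} of the chain, in which an operator is above those whose sub-agents it takes over. Our main result classifies these orders. There are two obstructions: \emph{crowns}, which are cycles of at least three lower and three upper operators with no shortcuts, and pairs of operators with three minimal common upper bounds, as in (\ref{five}). Every order with an obstruction is the order of some chain with undecidable model-checking. One algorithm handles all the chains whose orders have neither. These include Guelev's chains, and the chains which only replace coalitions of original agents. Hence decidability holds if the remark in \cite{Gue14} is read in this narrow sense, and fails for general chains.

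\paragraph{Structure of the paper}
We first recall the results we use, define chains and state the classification. Then we prove undecidability and give the algorithm for the remaining orders. Related work and open questions come last.

\section{Preliminaries}

\begin{definition}[concurrent game models]
A \emph{concurrent game model} (CGM) for a finite set of agents $\Sigma$ is a tuple $M=\langle W,\langle\Act_j:j\in\Sigma\rangle,o,V\rangle$ with non-empty sets of states $W$ and actions $\Act_j$, a transition function $o:W\times\Act_\Sigma\to W$ and a valuation $V$ of the atomic propositions. Here $\Act_C=\prod_{j\in C}\Act_j$. We write $a_C$ for the $C$-part of a vector $a$, and $a\cdot b$ for the union of vectors for disjoint coalitions. $M$ is \emph{finite} if $W$ and all $\Act_j$ are.
\end{definition}

A coalition $C$ \emph{can force} $Z\subseteq W$ at $w$ if some $a\in\Act_C$ has $o(w,a\cdot b)\in Z$ for all $b\in\Act_{\Sigma\setminus C}$. The formula $\atlD{C}\circ\varphi$ holds at $w$ iff $C$ can force the set of states which satisfy $\varphi$. For the rest of $\ATL$ see \cite{AHK02}. We only need that, for finite $W$, the usual fixpoint iteration computes the truth of any $\ATL$ formula from $V$ and the forcing relation, whatever the size of the action sets.

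\paragraph{Dominoes}
A \emph{domino system} is a finite non-empty set $D$ with relations $\mathsf H,\mathsf V\subseteq D^2$. For $Z$ one of $\mathbb N$, $\mathbb Z$ and $\mathbb Z_n$, a \emph{tiling} of $Z^2$ is a map $\tau:Z^2\to D$ with $(\tau(x,y),\tau(x+1,y))\in\mathsf H$ and $(\tau(x,y),\tau(x,y+1))\in\mathsf V$ everywhere. By compactness, $\mathbb N^2$ can be tiled iff $\mathbb Z^2$ can. Tilings of some $\mathbb Z_n^2$ are called \emph{periodic}. It is undecidable whether a given system tiles $\mathbb Z^2$ \cite{Ber66}, and whether it has a periodic tiling \cite{GK72}. Some systems tile $\mathbb Z^2$ and have no periodic tiling \cite{Ber66}.

\paragraph{Acyclic families}
A \emph{$\beta$-cycle} in a finite family of finite sets is a sequence $E_1,x_1,\ldots,E_k,x_k$, $k\geq3$, of members $E_l$ and points $x_i$ such that $x_i\in E_l$ iff $l\in\{i,i+1\}$ modulo $k$. If a family has no $\beta$-cycle, then each of its subfamilies has a \emph{running intersection order} \cite{Fag83,BFMY83}. This is a listing $U_1,\ldots,U_n$ in which, for each $i>1$, there is an $l<i$ with $U_i\cap(U_1\cup\ldots\cup U_{i-1})=U_i\cap U_l$.

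\section{Refining Coalitions in $\ATL$}

The following is the definition of \cite{Gue14} with a coalition $\Delta$ in the place of the single agent.

\begin{definition}[refinement operator]
Let $\emptyset\neq\Delta\subseteq\Sigma$ and let $\Gamma$ be a finite non-empty set of fresh agents. Then $M,w\models\rf{\Delta}{\Gamma}\varphi$ iff there are non-empty sets $\Act_j$, $j\in\Gamma$, and a surjection $h:\Act_\Gamma\to\Act_\Delta$ such that $M',w\models\varphi$. Here $M'$ has the agents $(\Sigma\setminus\Delta)\cup\Gamma$, the states and valuation of $M$, and the transition function $o'(w',a)=o(w',a_{\Sigma\setminus\Delta}\cdot h(a_\Gamma))$. Under the \emph{finite reading} the new action sets must be finite. Under the \emph{general reading} they are arbitrary.
\end{definition}

\begin{definition}[chains and dependency orders]
A \emph{chain} is a prefix $\pi=\rf{\Delta_1}{\Gamma_1}\ldots\rf{\Delta_m}{\Gamma_m}$, $m\geq1$, where $\Sigma,\Gamma_1,\ldots,\Gamma_m$ are pairwise disjoint and
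\[\Delta_g\subseteq(\Sigma\cup\Gamma_1\cup\ldots\cup\Gamma_{g-1})\setminus(\Delta_1\cup\ldots\cup\Delta_{g-1}).\]
We refer to operators by their indices $g$. The agents in $\Sigma$ are \emph{primary}. The agents which belong to no $\Delta_g$ are \emph{final} and form the set $F$. The \emph{dependency order} $\preceq$ is the least partial order on the operators such that $g\preceq g'$ whenever $\Gamma_g\cap\Delta_{g'}\neq\emptyset$.
\end{definition}

\begin{definition}[crowns, tridents and tame orders]
A \emph{crown} in a partial order consists of elements $b_i,t_i$, $i\in\mathbb Z_k$, $k\geq3$, such that $b_i\preceq t_l$ iff $l\in\{i,i+1\}$. A \emph{trident} consists of elements $e,e'$ and three distinct minimal elements $t_0,t_1,t_2$ of the set of their common upper bounds. A finite order is \emph{tame} if it has neither a crown nor a trident.
\end{definition}

In both configurations we call the $t_i$ \emph{tops}. The definitions imply that the tops are pairwise incomparable and differ from the other named elements. A crown has at least six elements and a trident has five.

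\begin{theorem}\label{main}
\begin{enumerate}
\item There is an algorithm which decides $M,w\models\pi\varphi$, given a finite CGM $M$, a state $w$, an $\ATL$ formula $\varphi$ and a chain $\pi$ with a tame dependency order. On these inputs the two readings agree.
\item Let $P$ be a finite partial order which is not tame. There are a chain $\pi$ with dependency order isomorphic to $P$, and a conjunction $\varphi$ of formulas $\atlD{C}\circ p$ and $\neg\atlD{C}\circ p$ with atomic $p$, such that $M,w\models\pi\varphi$ is undecidable for finite $M$ under either reading. For some finite $M$ it holds under the general reading only.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{threshold}
Under either reading, model-checking $\pi\varphi$ on finite CGMs, with $\varphi$ in $\ATL$, is decidable for chains of at most four operators. It is undecidable for a fixed formula with five operators, two primary agents and $|\Delta_g|\leq2$ for all $g$.
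\end{corollary}

Orders with at most four elements are tame, and the chain which we construct for the five-element trident is (\ref{five}). This gives the corollary. If all $\Delta_g$ are singletons, then operators with a common upper bound are comparable, and the order is tame. Hence part 1 includes the decidability result of \cite{Gue14}. As there, formulas $\pi\varphi$ may occur inside an $\ATL$ formula, since they can be evaluated at every state first.

\paragraph{Contested operators}
Both parts of the theorem rest on a description of what surjectivity contributes. Fix a finite $M$ and a chain $\pi$. An \emph{implementation} consists of non-empty action sets for the non-primary agents and \emph{arbitrary} maps $h_g:\Act_{\Gamma_g}\to\Act_{\Delta_g}$. It is \emph{surjective} if all $h_g$ are, and \emph{finite} if all action sets are. Applying $h_m,\ldots,h_1$ to a joint action of $F$ gives every agent an action. We say that $g$ \emph{receives} the actions of $\Gamma_g$. Thus $M,w\models\pi\varphi$ iff $\varphi$ holds at $w$ in the CGM for $F$ given by some surjective implementation.

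Given $C\subseteq F$, we classify agents and operators, going from the last operator to the first. A final agent is \emph{positive} if it is in $C$ and \emph{negative} otherwise. An operator $g$ is positive if all of $\Gamma_g$ are positive, negative if all of $\Gamma_g$ are negative, and \emph{contested} otherwise. The members of $\Delta_g$ inherit the status of $g$. The contested operators form a downward closed set $K$. Let $\Sigma^+$, $\Sigma^-$ and $\Sigma^0$ be the sets of positive, negative and contested primary agents. Let $\partial^+$ and $\partial^-$ be the sets of positive and negative members of $\bigcup_{g\in K}\Gamma_g$. All these sets depend on $C$.

A \emph{play} is a vector $a\cdot b$ with $a\in\Act_{\partial^+}$ and $b\in\Act_{\partial^-}$. Through the maps $h_g$, $g\in K$, it determines the actions of all contested agents. The joint action of $\Sigma^0$ is its \emph{result}. A \emph{claim} is a pair $(C,T)$ with $T\subseteq\Act_{\Sigma^0}$. It \emph{holds} in an implementation if there is an $a$ such that the result of $a\cdot b$ is in $T$ for all $b$. There are finitely many claims.

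\begin{lemma}\label{onto}
\begin{enumerate}
\item In a surjective implementation, the joint action of $C$ determines that of $\partial^+\cup\Sigma^+$, and every joint action of $\partial^+\cup\Sigma^+$ arises in this way. The same holds for $F\setminus C$ and $\partial^-\cup\Sigma^-$.
\item For every implementation there is a surjective one in which the same claims hold. It is finite if the given one is.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Start with $C$ and go through the positive operators from last to first, replacing $\Gamma_g$ by $\Delta_g$ and applying $h_g$. Each step is a surjection on joint actions. The agents left at the end are the positive ones which no positive operator introduces, that is, $\partial^+\cup\Sigma^+$. The negative case is symmetric.

2. For $g=1,\ldots,m$ in turn, give each $j\in\Gamma_g$ a new action $!c$ for every $c$ in the already enlarged $\Act_{\Delta_g}$. To \emph{normalise} a vector is to replace each new action by a fixed old action of the same agent. The new $h_g$ sends $\langle !c,\ldots,!c\rangle$ to $c$, so it is surjective. On other vectors it normalises and applies the old $h_g$.

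Consider a play in which all of $\partial^+$, or all of $\partial^-$, use old actions. For $g\in K$, the set $\Gamma_g$ contains a contested agent or meets both $\partial^+$ and $\partial^-$. By induction from the last operator, each $g\in K$ therefore receives at least one old action, and outputs what the old $h_g$ outputs in the normalised play. Hence a witness $a$ for a claim in the old implementation remains a witness. If a claim fails in the old implementation, then any $a$ in the new one is defeated by an old $b$ which defeats the normalisation of $a$.
\end{proof}

By part 1, in the CGM given by a surjective implementation, $C$ can force $Z$ at $w$ iff the claim
\begin{equation}\label{force}
\bigl(C,\ \{a\in\Act_{\Sigma^0}:o(w,a\cdot c\cdot d)\in Z\mbox{ for all }d\in\Act_{\Sigma^-}\}\bigr)
\end{equation}
holds for some $c\in\Act_{\Sigma^+}$. Informally, part 2 lets a contested operator send the same message to several recipients, although copying is not surjective. Part 1 lets a side which fully controls an operator send them different messages.

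\section{Undecidability for Crowns and Tridents}\label{lower}

We prove part 2 of Theorem \ref{main}. Fix a crown or a trident in $P$. For a trident put $k=3$ and $b_0=b_1=b_2=e$. Indices in this section range over $\mathbb Z_k$.

\paragraph{From tilings to rings}
Given a domino system, a \emph{label} is a domino together with a subset of the two \emph{marks} $\eq$ and $\su$. Let $\Lambda$ be the set of labels. A vector $\langle\lambda_0,\ldots,\lambda_{k-1}\rangle\in\Lambda^k$ with dominoes $d_0,\ldots,d_{k-1}$ is \emph{good} if some $\lambda_i$ with $2\leq i\leq k-2$ lacks $\eq$, or all of the following hold:
\[\begin{array}{ll}
\lambda_1\mbox{ has }\eq\ \Rightarrow\ d_{k-1}=d_0, & \lambda_1\mbox{ has }\su\ \Rightarrow\ (d_{k-1},d_0)\in\mathsf V,\\
\lambda_{k-1}\mbox{ has }\eq\ \Rightarrow\ d_1=d_0,\qquad & \lambda_{k-1}\mbox{ has }\su\ \Rightarrow\ (d_1,d_0)\in\mathsf H.
\end{array}\]
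A \emph{ring} consists of non-empty sets $X_i$ and maps $f_i:X_i\times X_{i+1}\to\Lambda$ such that
\begin{itemize}
\item[(R1)] $\langle f_i(x_i,x_{i+1}):i\in\mathbb Z_k\rangle$ is good for every $x\in\prod_i X_i$;
\item[(R2)] for every $i$, every mark and every value of either argument of $f_i$, some value of the other argument gives a label with that mark.
\end{itemize}

\begin{lemma}\label{ring}
A ring exists iff the system tiles $\mathbb Z^2$. A ring with finite $X_i$ exists iff the system has a periodic tiling.
\end{lemma}

\begin{proof}
Let $\tau$ tile $Z^2$, where $Z$ is $\mathbb Z$ or $\mathbb Z_n$. Put $X_i=Z$. Let the dominoes of $f_0(x_0,x_1)$, $f_1(x_1,x_2)$ and $f_{k-1}(x_{k-1},x_0)$ be $\tau(x_0,x_1)$, $\tau(x_2,x_1)$ and $\tau(x_0,x_{k-1})$, and let the other dominoes be arbitrary. Let $f_i(x_i,x_{i+1})$ have $\eq$ iff $x_i=x_{i+1}$. For $i\neq1$ let it have $\su$ iff $x_{i+1}=x_i+1$, and for $i=1$ iff $x_1=x_2+1$. Then (R2) holds. If the labels $2,\ldots,k-2$ all have $\eq$, then $x_2=x_{k-1}$, and the four implications hold because $\tau$ is a tiling.

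Conversely, take a ring and let $d(x,y)$ be the domino of $f_0(x,y)$. Given $y\in X_1$, use (R2) to choose $x_2,\ldots,x_{k-1}$ so that $f_1(y,x_2)$ and all $f_i(x_i,x_{i+1})$, $2\leq i\leq k-2$, have $\eq$. Then choose $y^+\in X_1$ so that $f_1(y^+,x_2)$ has $\su$. For every $x\in X_0$, (R1) shows that $f_{k-1}(x_{k-1},x)$ has the domino $d(x,y)$, and then that $(d(x,y),d(x,y^+))\in\mathsf V$. Going round the ring the other way gives, for each $x\in X_0$, an $x^+$ with $(d(x,y),d(x^+,y))\in\mathsf H$ for all $y$. Iterating $x\mapsto x^+$ and $y\mapsto y^+$ yields a tiling of $\mathbb N^2$. If $X_0$ and $X_1$ are finite, we start from periodic points of these maps and obtain a periodic tiling.
\end{proof}

\paragraph{The chain, the model and the formula}
The operators of $\pi$ are the elements of $P$, listed along a linear extension. The sets $\Delta_g$ and $\Gamma_g$ consist of the following agents:
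\begin{itemize}
\item a primary agent $\ag p_g\in\Delta_g$ for each $g$ which is not a top;
\item an agent $\ag c_{g,g'}\in\Gamma_g\cap\Delta_{g'}$ for each pair $g\prec g'$;
\item a final agent $\ag v_g\in\Gamma_g$ for each $g$;
\item three more final agents $\ag u_i,\ag u_i',\ag u_i''\in\Gamma_{t_i}$ for each $i$.
\end{itemize}
All $\Delta_g$ and $\Gamma_g$ are non-empty, and the dependency order is $P$.

In $M$ every primary agent has the action set $\Lambda^k$. For $a\in\Act_\Sigma$ let $a[i]$ be coordinate $i$ of the action of $\ag p_{b_i}$. The atomic propositions name properties of $a$:
\begin{itemize}
\item $\mathit{good}$ says that $\langle a[i]:i\in\mathbb Z_k\rangle$ is good;
\item $\mathit{lacks}_{i,\mu}$ says that $a[i]$ lacks the mark $\mu$;
\item for a trident, $\mathit{same}_i$ says that the actions of $\ag p_e$ and $\ag p_{e'}$ agree in coordinate $i$.
\end{itemize}
The states are the sets of atomic propositions, each satisfying exactly its members, and $o(w,a)$ is the set of those which are true of $a$. The choice of $w$ is immaterial. Let $\varphi$ be
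\[
\atlD{\ag u_0,\ldots,\ag u_{k-1}}\circ\mathit{good}\ \wedge
\bigwedge_{i,\mu}\ \bigwedge_{l\in\{i,i+1\}}\neg\atlD{F\setminus\{\ag v_{t_l}\}}\circ\mathit{lacks}_{i,\mu}\ \wedge\
\bigwedge_i\atlD{\ag u_i',\ag u_{i+1}''}\circ\mathit{same}_i ,
\]
where the last group of conjuncts is omitted for a crown. Neither $\pi$ nor $\varphi$ depends on the domino system. We show that $M,w\models\pi\varphi$ holds under the general reading iff a ring exists, and under the finite reading iff a finite ring exists. With Lemma \ref{ring} and the cited results on dominoes, this proves part 2.

\paragraph{From a ring to an implementation}
Give $\ag v_{t_i}$ and all $\ag c_{g,t_i}$ the action set $X_i$, and give the other non-primary agents one action each. Let $h_{t_i}$ copy the action of $\ag v_{t_i}$ to every member of $\Delta_{t_i}$. If $g$ is below both $t_i$ and $t_{i+1}$, let $h_g$ compute coordinate $i$ of the action of $\ag p_g$ by applying $f_i$ to the actions of $\ag c_{g,t_i}$ and $\ag c_{g,t_{i+1}}$. All other coordinates are a fixed label.

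For $C=\{\ag u_0,\ldots,\ag u_{k-1}\}$ all tops are contested. In every play $\ag c_{g,t_i}$ therefore acts as $\ag v_{t_i}$ does, and the result satisfies $\mathit{good}$ by (R1). For $C=\{\ag u_i',\ag u_{i+1}''\}$ the tops $t_i$ and $t_{i+1}$ are contested. So $e$ and $e'$ apply $f_i$ to the same arguments, and every result satisfies $\mathit{same}_i$. Finally, let $\{l,l'\}=\{i,i+1\}$ and $C=F\setminus\{\ag v_{t_l}\}$. Then $t_l$ is contested and $t_{l'}$ is positive, so $\ag c_{b_i,t_{l'}}\in\partial^+$ and $\ag v_{t_l}\in\partial^-$. By (R2), the latter agent can answer any action of the former so that $a[i]$ has the mark $\mu$.

In each case the proposition depends only on contested primary agents. Lemma \ref{onto} and (\ref{force}) now give a surjective implementation which satisfies $\varphi$. It is finite if the ring is.

\paragraph{From an implementation to a ring}
Take a surjective implementation which satisfies $\varphi$. The coalitions of the unnegated conjuncts are pairwise disjoint, so we can fix winning actions for all of them at once. Fix arbitrary actions for the other final agents except the $\ag v_{t_i}$, and put $X_i=\Act_{\ag v_{t_i}}$. Each $x\in\prod_iX_i$ now determines the actions of all agents, and what $g$ receives depends on $x_l$ only if $g\preceq t_l$.

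It suffices to show that $a[i]$ is a function $f_i(x_i,x_{i+1})$. The first conjunct then gives (R1), and the negated conjuncts give (R2). For a crown this is immediate, as $b_i$ is below no top other than $t_i$ and $t_{i+1}$.

For a trident, let $x$ and $x'$ agree at $i$ and $i+1$, and let $C=\{\ag u_i',\ag u_{i+1}''\}$. No operator is positive, so $\partial^+=C$, and $K$ consists of the $g$ with $g\preceq t_i$ or $g\preceq t_{i+1}$. Since these tops are \emph{minimal} common upper bounds, they are the only members of $K$ above both $e$ and $e'$. Each of them receives the same actions under $x$ and under $x'$.

Define a play as follows. $C$ uses its fixed actions. For $g\in K$, the members of $\Gamma_g\cap\partial^-$ act as under $x$ if $e\preceq g$, and as under $x'$ otherwise. By induction from the last operator, every $g\in K$ with $e\preceq g$ receives what it receives under $x$, and every $g\in K$ with $e'\preceq g$ receives what it receives under $x'$. By Lemma \ref{onto}(1), some joint action of $F\setminus C$ produces this play, so its result satisfies $\mathit{same}_i$. Thus coordinate $i$ of $\ag p_e$ under $x$ equals coordinate $i$ of $\ag p_{e'}$ under $x'$. The same argument applies with $x'$ in the place of $x$. Hence $a[i]$ is the same under $x$ and $x'$, as required.

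\section{Model-checking Tame Chains}\label{upper}

We prove part 1 of Theorem \ref{main} by reduction to satisfiability for a class of first-order sentences without equality. We first define that class and show it to be decidable.

\subsection{Block sentences}

\begin{definition}[blocks]
A \emph{block} is a finite rooted directed acyclic graph $B$ whose leaves are distinct variables. Each inner node $u$ has a tag and an ordered pair of children $u_0,u_1$. Write $B_u$ for the part reachable from $u$, and $|B_u|$ for its number of nodes. We require that $B_{u_0}$ and $B_{u_1}$ are disjoint or intersect in exactly $B_d$ for some node $d$.
\end{definition}

The \emph{sort} of $u$ is the isomorphism type of $B_u$, where isomorphisms respect tags and the order of children but may rename variables. Its \emph{size} is $|B_u|$. We order nodes by depth-first traversal, so an isomorphism preserves the meaning of ``first''. Let $\var(u)$ be the set of leaves of $B_u$, and let $\bar x_u$ list them in this order without repetition. For inner $u$ put $\sep(u)=\var(u_0)\cap\var(u_1)$.

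\begin{definition}[foldings and block sentences]
Let $Y$ be a set of leaves of $B$. Two nodes of the same sort are \emph{twins} if their lists contain a member of $Y$ and agree at every position where either has a member of $Y$. A \emph{folding} is an equivalence relation on the leaves which is generated by identifying, position by position, the lists of some pairs of twins.

Let each predicate symbol have a sort. A \emph{block sentence} is given by $B$, $Y$, a folding $\sim$ and a boolean combination $\psi$ of atoms $R(\bar x_u)$, where $u\in B$ has the sort of $R$. It is obtained from $\psi$ by identifying $\sim$-equivalent variables and adding the prefix $\forall\bar z\exists\bar y$, where $\bar y$ lists $Y$ and $\bar z$ lists the other variables.
\end{definition}

A folding leaves each member of $Y$ alone in its class. The next lemma says that foldings create no cycles through universally quantified atoms.

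\begin{lemma}\label{separate}
Let $\sim$ be a folding and $q$ an inner node with $\var(q)\cap Y=\emptyset$. After identifying equivalent variables, $\bar x_q$ still has no repetitions, and the variables are covered by two sets $A_0,A_1$ such that:
\begin{enumerate}
\item $\var(q_0)\subseteq A_0$, $\var(q_1)\subseteq A_1$ and $A_0\cap A_1=\sep(q)$;
\item every node $v$ with $|B_v|\leq|B_q|$ has the same sort and list as $q$, or has $\var(v)\subseteq A_0$, or has $\var(v)\subseteq A_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in $B$, before the identification. For each node $v$ and inner node $u\in B_v$ we define $\chi_u^v:\var(v)\setminus\sep(u)\to\{0,1\}$ so that, for all $v'\in B_v$,
\begin{equation}\label{side}
\mbox{on }\var(v')\setminus\sep(u),\quad\chi_u^v\mbox{ equals }\chi_u^{v'}\mbox{ if }u\in B_{v'},\mbox{ and is constant otherwise.}
\end{equation}
The definition is by recursion on $v$. Let $\chi_u^u$ be $i$ on $\var(u_i)\setminus\sep(u)$. If $u$ lies in both $B_{v_0}$ and $B_{v_1}$, then it lies in their common part $B_d$. By (\ref{side}), $\chi_u^{v_0}$ and $\chi_u^{v_1}$ agree where both are defined, and we take their union. If $u$ lies in $B_{v_i}$ only, then $\chi_u^{v_i}$ is constant on $\sep(v)\setminus\sep(u)$ by (\ref{side}). We extend it by that constant, or by $0$ if this set is empty. Each case preserves (\ref{side}), and the definition commutes with isomorphisms. Write $\chi_u$ for $\chi_u^v$ with $v$ the root.

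Let $Q$ be the set of nodes of the sort of $q$ whose lists are equivalent to $\bar x_q$ position by position. Let $Z$ be the set of leaves equivalent to a member of $\sep(q)$. Then $Z\cap Y=\emptyset$, and $\sep(u)\subseteq Z$ for $u\in Q$. On the leaves outside $Z$ put
\[\chi=\sum_{u\in Q}\chi_u .\]
We show that $\chi$ respects $\sim$. Let $v,v'$ be one of the generating pairs of twins, and $\iota:B_v\to B_{v'}$ the isomorphism. It fixes some $y\in Y$. Since $\iota x\sim x$ for all leaves $x$ of $B_v$, it maps $Q\cap B_v$ onto $Q\cap B_{v'}$. For $x\in\var(v)\setminus Z$, (\ref{side}) gives
\[\chi(x)-\chi(y)=\sum_{u\in Q\cap B_v}\bigl(\chi_u^v(x)-\chi_u^v(y)\bigr)
=\sum_{u\in Q\cap B_{v'}}\bigl(\chi_u^{v'}(\iota x)-\chi_u^{v'}(y)\bigr)=\chi(\iota x)-\chi(y).\]
Hence $\chi(x)=\chi(\iota x)$.

The only member of $Q$ in $B_q$ is $q$. So $\chi=c+\chi_q$ on $\var(q)\setminus Z$ for some integer $c$. Put $A_0=Z\cup\{x:\chi(x)\leq c\}$ and $A_1=Z\cup\{x:\chi(x)>c\}$. These sets are closed under $\sim$ and satisfy 1 after the identification. If $|B_v|\leq|B_q|$ and $v\notin Q$, then $B_v\cap Q=\emptyset$, so $\chi$ is constant on $\var(v)\setminus Z$. This gives 2.

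Finally, by induction on $|B_q|$, distinct members of $\var(q_i)$ are inequivalent for each $i$. Suppose $x_0\in\var(q_0)$ and $x_1\in\var(q_1)$ are equivalent. Both lie in $A_0\cap A_1=Z$, so both are equivalent to some $z\in\sep(q)$. Then $x_0=z=x_1$.
\end{proof}

\begin{proposition}\label{fo}
Satisfiability of finite sets of block sentences is decidable, and every satisfiable such set has a finite model.
\end{proposition}

\begin{proof}
Let $s$ be a sort of greatest size among the sorts of the symbols in the given set $\Phi$. If there are no symbols, or $s$ is the sort of a leaf, then $\Phi$ is monadic and the result is classical. Otherwise we compute a set $\Phi'$ with no symbols of sort $s$ and with new symbols of smaller sorts only. It will be satisfiable if $\Phi$ is, and $\Phi$ will have a finite model if $\Phi'$ does. Iterating this step terminates and proves the proposition. Call the atoms with symbols of sort $s$ \emph{$s$-atoms}.

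\emph{Step 1: isolating the $s$-atoms with no existential variable.}
Suppose a sentence has an $s$-atom whose list $\bar x_q$ avoids $Y$. Call the $s$-atoms with this list \emph{central}. By Lemma \ref{separate}, every other atom has its variables in $A_0$ or in $A_1$, and these sets share no variable outside $\var(q)$. Put the matrix in disjunctive normal form and move the existential quantifiers inwards. Then pass to conjunctive normal form, merge existential disjuncts over the same $A_i$, and move inwards the universal quantifiers other than $\forall\bar x_q$.

The result is $\forall\bar x_q\beta$, where $\beta$ is built by $\wedge$ and $\vee$ from central literals and formulas $\eta=\forall\bar z\exists\bar y\,\psi$. Each $\eta$ belongs to one side $i$: $\psi$ is a boolean combination of non-central atoms over $A_i$, $\bar y$ lists $A_i\cap Y$, and $\bar z$ lists the rest of $A_i\setminus\var(q)$. So the free variables of $\eta$ lie in $\var(q_i)$.

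Replace each $\eta$ by $R_\eta(\bar x_{q_i})$, with $R_\eta$ a new symbol of the sort of $q_i$. Add the block sentence with the same $B$, $Y$ and $\sim$ and the matrix $R_\eta(\bar x_{q_i})\Rightarrow\psi$. Since $\eta$ occurs positively, the new sentences imply the old one. Every model of the old one expands to a model of the new ones. In each added sentence fewer lists which avoid $Y$ carry $s$-atoms, so repeating this on the added sentences terminates.

Since $\bar x_q$ has no repetitions, the sentences which result from $\forall\bar x_q\beta$ can be renamed and conjoined. We obtain $\forall\bar x\,\lambda(\bar x)$, where $\bar x$ is the list of a block of sort $s$. The $s$-atoms of $\lambda$ have the list $\bar x$, and its other atoms belong to the children of the root. In the set $\Psi$ of the remaining sentences, every $s$-atom contains an existential variable.

\emph{Step 2: removing the $s$-atoms.}
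A \emph{colour} is an assignment of truth values to the symbols of sort $s$. Let $\lambda^c$ be $\lambda$ with its $s$-atoms evaluated by the colour $c$. Consider $\theta\in\Psi$, given by $B,Y,\sim,\psi$. Let $N$ be the set of nodes of sort $s$ whose lists meet $Y$. For each folding $\approx$ which contains $\sim$, let $\theta_\approx$ be given by $B,Y,\approx$ and
\[\bigvee_\nu\Bigl(\psi^\nu\wedge\bigwedge_{u\in N}\lambda^{\nu(u)}(\bar x_u)\Bigr).\]
Here $\nu$ ranges over the colourings of $N$ which agree on nodes whose lists $\approx$ identifies, and $\psi^\nu$ is $\psi$ with its $s$-atoms evaluated by $\nu$. Let $\Phi'$ consist of all $\theta_\approx$ and $\forall\bar x\bigvee_c\lambda^c$. These block sentences follow from $\Psi$ and $\forall\bar x\,\lambda$.

Conversely, let $\Phi'$ have a finite model with domain $X$. Interpret the symbols of sorts other than $s$ on $X\times\{1,\ldots,n\}$ by ignoring second coordinates. Give each tuple of the length of $\bar x$ a colour $c$ such that $\lambda^c$ holds of it, uniformly at random and independently. This interprets the symbols of sort $s$ and makes $\forall\bar x\,\lambda$ true.

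Fix $\theta\in\Psi$ and values $\alpha$ for its universal variables. If $Y=\emptyset$, then $\theta$ has no $s$-atoms and already holds. Otherwise let $\approx$ be generated by $\sim$ and the pairs of twins whose universal positions receive equal values under $\alpha$. Then $\alpha$ respects $\approx$. At the first coordinates of $\alpha$, the sentence $\theta_\approx$ supplies values in $X$ for $Y$ and a colouring $\nu$.

A \emph{trial} extends these values by pairwise distinct second coordinates which $\alpha$ does not use. If two nodes of $N$ receive the same tuple in a trial, then they are twins identified by $\approx$, so $\nu$ agrees on them. Moreover $\nu(u)$ is a permitted colour for the tuple of $u$. Hence, with probability at least some $\varepsilon>0$ independent of $n$ and $\alpha$, all these tuples are coloured as $\nu$ prescribes. In that case the trial witnesses $\theta$ at $\alpha$.

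There are $\Omega(n)$ trials with pairwise disjoint sets of new second coordinates. They involve disjoint sets of tuples, so they succeed independently, and all of them fail with probability $(1-\varepsilon)^{\Omega(n)}$. The number of pairs $\theta,\alpha$ is polynomial in $n$. For large $n$ some outcome is therefore a finite model of $\Phi$.
\end{proof}

\subsection{From tame chains to block sentences}

Fix a finite $M$ and a chain with tame dependency order $P$. A \emph{specification} declares each claim \emph{asserted} or \emph{denied}. An implementation \emph{meets} it if exactly the asserted claims hold. By (\ref{force}), the specification met by a surjective implementation effectively determines the truth of $\varphi$ at $w$. There are finitely many specifications. By Lemma \ref{onto}(2) and Proposition \ref{fo}, part 1 of Theorem \ref{main} thus reduces to the following.

\begin{proposition}\label{reduce}
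From a specification one can compute a finite set $\Phi$ of block sentences with two properties. If some implementation meets the specification, then $\Phi$ is satisfiable. If $\Phi$ has a finite model, then some finite implementation meets the specification.
\end{proposition}

The rest of this section proves it. Claims with $K=\emptyset$ have the same truth value in all implementations. We take $\Phi=\{\bot\}$ if the specification gets one of them wrong, and otherwise ignore them. Number the remaining asserted claims $1,\ldots,k$.

\paragraph{The use of tameness}
Write $\up g=\{g':g\preceq g'\}$. Let $L$ consist of $P$ and all non-empty intersections of sets $\up g$.

\begin{lemma}\label{tame}
Every member of $L\setminus\{P\}$ has at most two minimal elements, and $L\setminus\{P\}$ has no $\beta$-cycle.
\end{lemma}

\begin{proof}
Write a member as $\up g_1\cap\ldots\cap\up g_n$ with $n$ least. If $n\geq3$, then for $i=1,2,3$ some element is above all the $g_l$ except $g_i$. These elements form a crown with $g_1,g_2,g_3$. So $n\leq2$, and the absence of tridents gives the first statement.

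Suppose there is a $\beta$-cycle $E_1,x_1,\ldots,E_n,x_n$. Among the $\beta$-cycles of $L$, none of which can involve $P$, take one with the fewest sets not of the form $\up g$. If it has none, it gives a crown. Otherwise let $E_1$ be such a set. As $x_2\notin E_1$, some $\up g\supseteq E_1$ omits $x_2$. Let $l>2$ be least with $x_l\in\up g$; it exists since $x_n\in E_1$. Then $\up g,x_1,E_2,x_2,\ldots,E_l,x_l$ is a $\beta$-cycle with fewer such sets.
\end{proof}

For each $U\in L$, fix a running intersection order $U_1,\ldots,U_n$ of the maximal members of $L$ properly contained in $U$. Put $S_i=U_i\cap(U_1\cup\ldots\cup U_{i-1})$. A non-empty $S_i$ belongs to $L\setminus\{P\}$ and is contained in some $U_l$ with $l<i$.

\paragraph{Reports and records}
We will use implementations in which every operator forwards all that it receives. Let $X$ be an initial segment of $\mathbb N$ with $0\in X$. Its members are called \emph{values}. Going from the last operator to the first, define the set of \emph{reports} of $g$ as $\Rep_g=\prod_{j\in\Gamma_g}A_j$, where
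\[A_j=X\uplus\{*_0,\ldots,*_k\}\ \mbox{ for final }j,\qquad
A_j=X\uplus\{*_0,\ldots,*_k\}\uplus\Rep_{g'}\ \mbox{ for }j\in\Delta_{g'}.\]
The \emph{kind} of an entry is ``value'', ``report'', or the entry itself if it is some $*_l$. The \emph{blank} report has all entries $*_0$.

For each pair $g\preceq g'$ fix a path $g=g_0,j_1,g_1,\ldots,j_l,g_l=g'$ with $j_i\in\Gamma_{g_{i-1}}\cap\Delta_{g_i}$. For $r\in\Rep_g$, obtain $r|g'\in\Rep_{g'}$ by selecting entry $j_1$ of $r$, then entry $j_2$ of that, and so on. If a selected entry is not a report, let $r|g'$ be blank.

A \emph{$U$-record}, for $U\in L$, is a family $\rho$ of reports $\rho_g\in\Rep_g$, $g\in\min U$. Its \emph{restriction} $\rho|U'$ to a member $U'\subseteq U$ of $L$ has the component $\rho_g|g'$ at $g'\in\min U'$, where $g$ is the first member of $\min U$ with $g\preceq g'$. In particular, components at elements of $\min U\cap U'$ are unchanged.

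\paragraph{The block of a record}
To \emph{join} two disjoint blocks is to make their roots the children of a new root with an empty tag, possibly after identifying a sub-block of one with an isomorphic sub-block of the other. The result is a block. By recursion on $U$ we define a block $B(U,\rho)$ for each $U$-record $\rho$. Its leaves carry values and some of its nodes carry records. These annotations are not part of the tags.
\begin{enumerate}
\item Start with one leaf with value $0$.
\item For $i=1,\ldots,n$, join the block built so far with a fresh copy of $B(U_i,\rho|U_i)$. If $S_i\neq\emptyset$, take the first $S_i$-node in each of the two, with records $\sigma$ and $\sigma'$. If $\sigma=\sigma'$, identify the sub-blocks at these nodes. If $\sigma\neq\sigma'$ but $\sigma_g=\sigma'_g$ for some $g$, then this $g$ is unique by Lemma \ref{tame}. In that case identify the sub-blocks at the first $\up g$-nodes below them. In all other cases identify nothing.
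\item If $U=\up g$, join a new leaf, called a \emph{$j$-leaf}, for each $j\in\Gamma_g$. Its value is entry $j$ of $\rho_g$ if that entry is a value, and $0$ otherwise.
\item Call the root a \emph{$U$-node} and give it the record $\rho$. Tag it with $U$ and, if $U=\up g$, with the kinds of the entries of $\rho_g$.
\end{enumerate}
At least one join takes place, so the root is a new inner node. The following properties hold by induction and make step 2 well defined. The block has $U'$-nodes exactly for the members $U'\subseteq U$ of $L$. Their records arise from $\rho$ by repeated restriction. The sub-block at a $U'$-node with record $\sigma$ is a copy of $B(U',\sigma)$, annotations included. In particular, the two $\up g$-nodes in step 2 both have the record $\sigma_g$. So only copies of the same annotated block are identified, and a $j$-leaf is identified only with a $j$-leaf of the same value.

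\paragraph{The block of a play}
Fix $C\subseteq F$ with $K\neq\emptyset$, and a play with actions from the sets $A_j$. For $g\in K$ define $r_g\in\Rep_g$ as follows. Its entry at $j\in\partial^+\cup\partial^-$ is the action of $j$. Its entry at a contested $j\in\Delta_{g'}$ is $r_{g'}$. The \emph{block of the play} is $B(P,\rho)$, where $\rho_g$ is $r_g$ for $g\in K$ and blank otherwise. Call a record \emph{faithful} if each component it has at some $g\in K$ is $r_g$.

\begin{lemma}\label{unique}
All records in the block of a play are faithful. For each $g\in K$ the block has exactly one $\up g$-node, which we denote by $u_g$.
\end{lemma}

\begin{proof}
Since $K$ is downward closed, $g\preceq g'\in K$ implies $r_g|g'=r_{g'}$. So restriction preserves faithfulness. We show by induction on $U$ that, for faithful $\rho$, the block $B(U,\rho)$ has at most one $\up g$-node for each $g\in K$. The root is its only $U$-node, so it suffices to check step 2. If both parts have a $\up g$-node, then $g\in S_i$. Some $g'\in\min S_i$ has $g'\preceq g$. Then $g'\in K$, so $\sigma_{g'}=r_{g'}=\sigma'_{g'}$. Hence step 2 identifies the sub-blocks at two $S_i$-nodes or at two $\up g'$-nodes. These contain $\up g$-nodes, so the unique $\up g$-nodes of the two parts become one.
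\end{proof}

\paragraph{The sentences}
For each sort $s$ of a $\up g$-node, we use finitely many predicate symbols of sort $s$ to encode a function $f_s$ with values in $\Act_{\Delta_g\cap\Sigma}$. Every truth assignment to the symbols names an element of this set, and every element is named. Write $f(u)$ for $f_s(\bar x_u)$, where $s$ is the sort of $u$. In the block of a play, $\langle f(u_g):g\in K\rangle$ denotes a member of $\Act_{\Sigma^0}$.

A play is \emph{standard} for the asserted claim number $l$ if all of $\partial^+$ play $*_l$. It is standard for a denied claim if all of $\partial^-$ play values. For each claim $(C,T)$ and each block of a standard play for it, $\Phi$ contains a block sentence with the trivial folding:
\begin{itemize}
\item for an asserted claim, $Y=\emptyset$ and the matrix says $\langle f(u_g):g\in K\rangle\in T$;
\item for a denied claim, $Y$ is the set of the $j$-leaves with $j\in\partial^-$, and the matrix says $\langle f(u_g):g\in K\rangle\notin T$.
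\end{itemize}
By Lemma \ref{unique}, there is exactly one $j$-leaf for each $j\in\partial^-$. We include the plays over every $X$. A play contains a bounded number of values. Up to isomorphism, its block depends only on the kinds of its entries at all depths and on the equalities between its values. So a sufficiently large finite $X$ yields all the sentences, and $\Phi$ is finite up to renaming and computable.

\paragraph{From an implementation to a model}
Let an implementation meet the specification. For $1\leq l\leq k$ fix a witness for claim $l$, and extend it arbitrarily to a joint action $c^l$ of all non-primary agents. Let $c^0$ be any such joint action. The domain of the model is the set of all such joint actions.

For a $\up g$-node $u$ and an assignment $\alpha$ to its leaves, define $\inp(u,\alpha)\in\Act_{\Gamma_g}$ recursively. Its entry $j$ depends on the kind of $j$ in the tag of $u$:
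\begin{itemize}
\item for $*_l$ it is $c^l_j$;
\item for ``value'' it is $\alpha(x)_j$, where $x$ is the $j$-leaf joined at $u$ in step 3;
\item for ``report'', with $j\in\Delta_{g'}$, it is entry $j$ of $h_{g'}(\inp(u',\alpha))$, where $u'$ is the first $\up g'$-node of $B_u$.
\end{itemize}
This depends only on the sort $s$ of $u$ and on $\alpha(\bar x_u)$. We can therefore define $f_s(\alpha(\bar x_u))$ as the primary part of $h_g(\inp(u,\alpha))$.

Consider a sentence of $\Phi$ and any $\alpha$. A contested $j\in\Gamma_g\cap\Delta_{g'}$ has the kind ``report'' at $u_g$, and then $u'=u_{g'}$ by Lemma \ref{unique}. So the vectors $\inp(u_g,\alpha)$, $g\in K$, are what the operators receive in a single play $a\cdot b$ of the given implementation. The result of that play is $\langle f(u_g):g\in K\rangle$.

For an asserted claim, $a$ is the fixed witness, so the sentence holds. For a denied claim, $b$ is read off the variables in $Y$, and every $b$ can be obtained by choosing them. The vector $a$ does not depend on these variables. Indeed, it is computed from the $c^l$ and from $j$-leaves with $j\in\partial^+$ or $j\in\Gamma_{g'}$, $g'\notin K$, because operators above an uncontested one are uncontested. Since the claim fails, some $b$ puts the result outside $T$. So this sentence holds too.

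\paragraph{From a finite model to an implementation}
Take the domain of the model to be an initial segment $X$ of $\mathbb N$. Give each non-primary agent $j$ the finite action set $A_j$. On input $r\in\Rep_g$, let $h_g$ give the action $r$ to every non-primary member of $\Delta_g$. To the primary members let it give $f(u)$, where $u$ is the root of $B(\up g,r)$ and the leaves take their values. Any $f_s$ which does not occur in $\Phi$ is interpreted arbitrarily.

In a play of this implementation each $g\in K$ receives $r_g$. By Lemma \ref{unique}, the sub-block at $u_g$ is a copy of $B(\up g,r_g)$. So the result of the play is $\langle f(u_g):g\in K\rangle$, evaluated at the values of the leaves of its block. The asserted claim number $l$ is therefore witnessed by all of $\partial^+$ playing $*_l$.

For a denied claim, fix any $a\in\Act_{\partial^+}$ and let $b$ range over the vectors of values. Consider a component of a record which arises in constructing the block of $a\cdot b$. At $g\in K$ it is $r_g$, and any two such components are equal. At $g\notin K$ it is independent of $b$. This is because a path leaves $K$ either through a member of $\partial^-$, which yields a blank report, or through a member of $\partial^+$, whose action is fixed.

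Hence neither the comparisons in step 2 nor the tags depend on $b$. All the plays $a\cdot b$ have the same block, with the same values outside $Y$, and the values on $Y$ are the entries of $b$. The sentence for this block supplies a $b$ whose result lies outside $T$. So the claim fails, and the implementation meets the specification. This completes the proofs of Proposition \ref{reduce} and Theorem \ref{main}.

\section{Concluding Remarks}

\paragraph{Related Work}
The closest work is \cite{Gue14}, whose text we follow; \cite{Gue17} is its journal version. The algorithm of \cite{Gue14} reduces a chain to a separate satisfiability problem in Coalition Logic \cite{Pau02} for each refined primary agent. That separation is lost when powers from different sources are pooled. Refinement between different sets of agents goes back to Ryan and Schobbens \cite{RS01}, and \cite{Gue14} suggests the corresponding operator $\rf{\Delta}{\Gamma}$. We know of no earlier undecidability result or classification for existential chains of this operator.

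Lemma \ref{ring} adapts the classical way of describing a grid with three variables and binary predicates \cite{KMW62,BGG97}. What is particular to refinement is Lemma \ref{onto} and its use for tridents, where two parties who both hear from all three committees are made to ignore one of them at a time. The elimination of the largest atoms in Proposition \ref{fo}, with a case for each identification of variables, is akin to the treatment of the adjacent fragment in \cite{BKP23}. Our atoms follow the shape of a block instead of a linear order of variables, and Lemma \ref{separate} is what permits the elimination here. The random colouring follows Gurevich and Shelah \cite{GS83}. The second half of Lemma \ref{tame} is the known fact that $\beta$-acyclicity survives adding intersections.

Theorem \ref{main} resembles the classification of architectures for distributed synthesis by information forks \cite{FS05}. In that setting the channels are finite and undecidability comes from unbounded histories. Here one transition suffices, and the unbounded objects are the action sets to be synthesised.

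\paragraph{Some Open Questions}
We classify dependency orders, not individual chains. A particular chain whose order is not tame may still be decidable, for instance if it has a single final agent. A classification of individual chains would have to account for which sets of operators a coalition can contest. Our algorithm incurs at least an exponential blow-up for each eliminated sort, and we do not know whether model-checking tame chains is elementary.

\end{document}
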